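\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Convergence Rates of Constrained Expected Improvement:\\
A Correction and an Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Constrained expected improvement (CEI) is a standard sampling rule for
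black-box optimization under black-box constraints. Wang et al.\ (2025) state
convergence rates for its simple regret with squared exponential (SE) and
Mat\'ern kernels. We show that these statements are false as written: CEI can
sample infeasible points forever, even when the minimizer is strictly feasible.
Their proof uses an inequality that infeasible samples can violate. We then
give a short proof of a corrected theorem with faster rates. For functions in
reproducing kernel Hilbert spaces, the regret of CEI is $\bigO(N^{-\alpha})$,
where $N$ counts the steps at which that inequality holds. Here $\alpha$ is any
number below $\nu/d$ for Mat\'ern kernels and is arbitrary for the SE kernel.
A polynomially small tolerance in the incumbent replaces $N$ by the total number
of evaluations. The proof uses Taylor's formula and the pigeonhole principle in
place of information gain or Kolmogorov widths. We prove a corresponding
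correction for objectives drawn from a Gaussian process.
\end{abstract}

\section{Introduction}

Bayesian optimization minimizes a costly function by fitting a Gaussian process
(GP) to past evaluations and letting the model choose the next one. In many
applications the admissible region must be learned in the same way. The problem
is then
\begin{equation}\label{eq:problem}
 \underset{x\in C}{\text{minimize}}\ \ f(x)
 \qquad\text{subject to}\quad c(x)\le 0,
\end{equation}
where $C\subset\R^d$ is compact and both functions are observed without noise.
Constrained expected improvement (CEI) \citep{schonlau,gelbart,gardner} treats
\eqref{eq:problem} by weighting expected improvement (EI) \citep{jones} with the
posterior probability of feasibility.

Without constraints, the convergence of EI is well understood when $f$ belongs
to the reproducing kernel Hilbert space (RKHS) of the model. \citet{bull}
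obtained the rate $t^{-\min\{\nu,1\}/d}$, up to logarithms, for a Mat\'ern
kernel of smoothness $\nu$. \citet{vp} recently proved the optimal rate
$t^{-\nu/d}$, and a superpolynomial rate for the squared exponential (SE)
kernel. They combine a one-step regret recursion with Gram determinants,
Kolmogorov widths and estimates from scattered data approximation, building on
the analysis of greedy interpolation \citep{wenzel}.

For CEI, the main theorem of \citet[Theorem~3.7]{wang} states that if $f$ and
$c$ lie in the RKHSs of their kernels, the simple regret after $t$ evaluations
is
\begin{equation}\label{eq:claimed}
 \bigO\big(t^{-\frac12}\log^{\frac{d+1}{2}}t\big)\ \text{ (SE)},\qquad
 \bigO\big(t^{-\frac{\nu}{2\nu+d}}\log^{\frac{\nu}{2\nu+d}}t\big)\
 \text{ (Mat\'ern, $\nu>\tfrac12$)}.
\end{equation}
Their Theorem~3.11 states the same rates, times $\log^{1/2}t$, with high
probability when $f$ is drawn from the GP prior. Both proofs rely on bounds for
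the maximum information gain \citep{srinivas,vakili}.

\emph{Neither theorem can be proved as stated, because both are false.} Write
$f_t^+$ for the best feasible value among the first $t$ observations. The proofs
in \citep[Appendices~B and~C]{wang} use
\begin{equation}\label{eq:regular}
 f(x_{i+1})\ \ge\ f_{i+1}^+
\end{equation}
at every step $i$. This is automatic without constraints. It fails whenever an
infeasible sample has a lower objective value than the incumbent, and that can
go on indefinitely. Our contributions are the following.
\begin{itemize}
\item We prove a corrected frequentist theorem (Theorem~\ref{thm:freq}). It
bounds the regret of unmodified CEI in terms of the number of steps satisfying
\eqref{eq:regular}. On runs where \eqref{eq:regular} always holds, it implies
\eqref{eq:claimed} with better exponents. If the incumbent may violate the
constraint by a polynomially small amount, the better rates hold on every run.
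The proof is elementary and imports no kernel approximation or information
gain bound.
\item We correct and improve the Bayesian theorem in the same way
(Theorem~\ref{thm:bayes}).
\item We show that a correction is necessary. Under the assumptions of
\citep{wang}, no algorithm is guaranteed to converge
(Proposition~\ref{prop:any}). CEI itself fails on an explicit problem with a
strictly feasible minimizer and a smooth constraint boundary
(Proposition~\ref{prop:trap}).
\end{itemize}

Section~\ref{se:background} fixes notation. Section~\ref{se:rates} states the
corrected rates, Section~\ref{se:counter} gives the counterexamples, and
Section~\ref{se:conclusion} concludes. The appendices contain complete proofs.

\section{Background}\label{se:background}

\subsection{Gaussian process models for $f$ and $c$}

The two functions are modeled by independent centered GPs with fixed kernels
$k_f$ and $k_c$. Each kernel has the form
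\begin{equation}\label{eq:spectral}
 k(x,y)=\E\cos\big(\omega\cdot(x-y)\big),\qquad x,y\in\R^d .
\end{equation}
For the SE kernel $\exp(-\norm{x-y}^2/2l^2)$, the vector $\omega$ is Gaussian,
and we set $\nu=\infty$. For the Mat\'ern kernel of smoothness $\nu>0$, its
density is proportional to $(2\nu/l^2+\norm{\omega}^2)^{-\nu-d/2}$. In both
cases $\E\norm{\omega}^{2s}<\infty$ for $0<s<\nu$. We write $\nu_f$ and $\nu_c$
for the two smoothness parameters.

Let $\mu_t$ and $\sigma_t$ be the posterior mean and standard deviation after
exact observations at $x_1,\dots,x_t$, with a superscript $f$ or $c$ when
needed. Let $V_t$ be the span of $k(\cdot,x_1),\dots,k(\cdot,x_t)$ in the RKHS
$H_k$. If the observed function $g$ lies in $H_k$, then $\mu_t$ is its
orthogonal projection onto $V_t$. We use the standard relations
\begin{equation}\label{eq:rkhs}
 \sigma_t(x)=\operatorname{dist}_{H_k}\big(k(\cdot,x),V_t\big)\le1,\qquad
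 |g(x)-\mu_t(x)|\le\norm{g}_{H_k}\,\sigma_t(x).
\end{equation}
The second follows from the first by the Cauchy--Schwarz inequality.

\subsection{Constrained expected improvement}

Let $Z$ be standard normal, with distribution function $\Phi$ and density
$\phi$. Fix a tolerance $\lambda\ge0$ and define
\begin{gather*}
 f_t^+=\min\{f(x_i): i\le t,\ c(x_i)\le\lambda\},\\
 EI_t(x)=\E_Z\big(f_t^+-\mu_t^f(x)-\sigma_t^f(x)Z\big)_+,\qquad
 P_t(x)=\Pb_Z\big\{\mu_t^c(x)+\sigma_t^c(x)Z\le0\big\}.
\end{gather*}
We assume that \eqref{eq:problem} is feasible and that one of the $T_0$ initial
points has $c\le\lambda$. For $i\ge T_0$, \emph{step $i$} evaluates $f$ and $c$
at
\[
 x_{i+1}\in\operatorname*{argmax}_{x\in C}P_i(x)EI_i(x),
 \qquad\text{and we put}\quad a_i=P_i(x_{i+1})EI_i(x_{i+1}).
\]
The product $P_iEI_i$ is positive and continuous away from the sampled points.
It vanishes and tends to zero at each of them, so a maximizer exists. Ties are
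broken by any measurable rule.

\emph{The case $\lambda=0$ is exactly the CEI algorithm of \citep{wang}.} A
positive $\lambda$ changes only the incumbent. This differs from the tolerance
in \citep[Remark~3.16]{wang}, which also moves the threshold in $P_t$.

\section{Convergence rates of CEI}\label{se:rates}

Let $x^*$ solve \eqref{eq:problem}. The simple regret
\[
 r_t=f_t^+-f(x^*)
\]
is nonincreasing in $t$. We call step $i$ \emph{accepted} if
$c(x_{i+1})\le\lambda$, and \emph{regular} if it satisfies \eqref{eq:regular}.
Every feasible evaluation is accepted, and every accepted step is regular.

The symbol $\lesssim$ hides a constant that may depend on $C$, $T_0$, the
kernels, the norm bounds, the chosen exponents and the confidence level. It does
not depend on $t$, $\lambda$ or the particular functions.

\subsection{Simple regret upper bound under frequentist assumptions}

\begin{assumption}\label{as:freq}
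$\norm{f}_{H_{k_f}}\le B_f$ and $\norm{c}_{H_{k_c}}\le B_c$.
\end{assumption}

\paragraph{Technical challenges.}
We need $\sigma_i(x_{i+1})$ to be small at most steps, however the points are
placed. \citet[Lemma~7]{bull} compares each point with one nearby predecessor,
which cannot give more than $t^{-1/d}$. To use higher smoothness we compare it
with a signed sum of nearby predecessors. We must also account for irregular
steps, at which an observed improvement does not reach the incumbent.

\begin{theorem}\label{thm:freq}
Let Assumption~\ref{as:freq} hold, and fix $0<\alpha<\nu_f/d$ and
$0<\beta<\nu_c/d$. Let $N_t$ be the number of regular steps $i<t$.
\begin{enumerate}
\item[(a)] For every $\lambda\ge0$, and in particular for CEI,
$r_t\lesssim N_t^{-\alpha}$ whenever $N_t\ge1$.
\item[(b)] If $\lambda\ge t^{-\beta}$, then $r_t\lesssim t^{-\alpha}$.
\end{enumerate}
\end{theorem}

If all steps are regular, as the proof in \citep{wang} supposes, then
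$N_t=t-T_0$. Taking $\alpha=\frac12$ for the SE kernel and
$\alpha=\frac{\nu}{2\nu+d}$ for the Mat\'ern kernel gives \eqref{eq:claimed}
without its logarithms. Part~(b) covers a fixed $\lambda>0$ for all large $t$,
and also $\lambda=t^{-\beta}$ for a budget $t$ chosen in advance. Part~(a) uses
nothing about $k_c$ beyond \eqref{eq:rkhs}.

\paragraph{Sketch of proof for Theorem~\ref{thm:freq}.}
Among $n$ query points, about $\log^2n$ lie in one small cube. Two subsets of
these have almost equal low-order moments. By Taylor's formula, the
corresponding sums of kernel sections are almost equal, so the latest point in
which the subsets differ has small posterior variance. Comparing the acquisition
values at $x^*$ and $x_{i+1}$ shows that a regular step contracts the regret, up
to a multiple of $\sigma_i^f(x_{i+1})$. This gives (a). For (b), either many
steps are accepted, or the algorithm selects a point it knows to be almost
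certainly infeasible. The latter happens only when the regret is already small.

\begin{remark}[Relation to earlier proofs]
The bound $P_t(x^*)\ge\Phi(-B_c)$ is from \citep{wang}. We apply the same
one-line argument to $f$, in place of the comparison between improvement and EI
in \citep{bull,wang,vp}. The same probability of optimism appears in the
analysis of Thompson sampling \citep{ts}. The contraction, and its use at the
steps of small variance, are those of \citet{vp}. The main simplification is the
pigeonhole proof of the variance bound, Lemma~\ref{lem:variance}. It replaces
the auxiliary noise and information gain estimates of \citep{wang}, and the
determinant, eigenvalue and width estimates of \citep{vp}. The bound itself is
known in sharper forms \citep{iwazaki,vp}. In particular, \citep{vp} reaches the
endpoint $\alpha=\nu/d$, which is not needed for \eqref{eq:claimed}.
\end{remark}

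\begin{remark}[Exact feasibility]\label{rem:margin}
The proof uses the constraint model only through
$|c-\mu_t^c|\le B_c\sigma_t^c$ and the variance bound. Both survive adding
$\lambda$ to $c$ and $\mu_t^c$. The resulting rule keeps the best \emph{feasible}
incumbent and weights EI by the posterior probability of $c\le-\lambda$. If
$f_\lambda^*=\min\{f(x):c(x)\le-\lambda\}$ exists and $\lambda\ge t^{-\beta}$,
part~(b) gives $f_t^+-f_\lambda^*\lesssim t^{-\alpha}$. Suppose that
$f_\lambda^*=f(x^*)+\bigO(\lambda)$ as $\lambda\to0$. Then
$\lambda=t^{-\alpha}$ gives regret $\bigO(t^{-\alpha})$ with no constraint
violation, for every $\alpha<\min\{\nu_f,\nu_c\}/d$.
Proposition~\ref{prop:any} shows that some extra hypothesis is unavoidable here.
\end{remark}

\subsection{Simple regret upper bound under Bayesian objective assumption}

\begin{assumption}\label{as:bayes}
The objective is a continuous sample path of $GP(0,k_f)$. The constraint and the
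initial design are deterministic, and $\norm{c}_{H_{k_c}}\le B_c$.
\end{assumption}

We do not need the convexity and Lipschitz conditions of
\citep[Assumption~3.9]{wang}.

\paragraph{Technical challenges.}
The minimizer $x^*$ now depends on the unobserved part of $f$. A confidence
bound for a fixed point, as used in \citep[Appendix~C]{wang}, does not apply to
it. A uniform bound of width $R\sigma_t^f$ does apply, but it costs a factor
$1/\Phi(-R)$ in the regret. We therefore take the main union bound over a small
number of cubes, on each of which $f$ is almost finite-dimensional.

\begin{theorem}\label{thm:bayes}
Let Assumption~\ref{as:bayes} hold. Fix $\delta\in(0,1)$, $0<\beta<\nu_c/d$ and
$0<\alpha<\nu_f/(\nu_f+d)$, where the last ratio is $1$ for the SE kernel. Let
$M_t=t-T_0$ if all steps $i<t$ are regular, and otherwise let $M_t$ be the
number of accepted steps $i<t$. For each $\lambda\ge0$, with probability at
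least $1-\delta$, the following hold for all $t\ge T_0$.
\begin{enumerate}
\item[(a)] If $M_t\ge1$, then $r_t\lesssim M_t^{-\alpha}$.
\item[(b)] If $\lambda\ge t^{-\beta}$, then $r_t\lesssim t^{-\alpha}$.
\end{enumerate}
\end{theorem}

Since $\frac12<1$ and $\frac{\nu}{2\nu+d}<\frac{\nu}{\nu+d}$, these exponents
again improve on those stated in \citep{wang}.

\paragraph{Sketch of proof for Theorem~\ref{thm:bayes}.}
The uniform confidence bound gives $r_i\lesssim a_i^\alpha$. Under the prior, EI
is the conditional mean of the actual improvement, and improvements at regular
steps telescope. Hence some $a_i$ is $\bigO(1/M_t)$. This telescoping is
familiar from the supermartingale approach of \citet{bect}, and the
discretization in the confidence bound follows \citet{srinivas}.

\section{Counterexamples}\label{se:counter}

Throughout this section $\lambda=0$ and $l=1$. The first example shows that the
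assumptions of \citep{wang} allow feasible points that no algorithm can find.

\begin{proposition}\label{prop:any}
Let $C=[0,1]$ and $x_1=0$, and let each kernel be SE or Mat\'ern. Fix any
measurable rule that chooses $x_{t+1}$ from the past observations.
\begin{enumerate}
\item[(a)] There are $f\in H_{k_f}$ and $c\in H_{k_c}$ such that $x_1$ is
feasible and $\inf_tr_t>0$.
\item[(b)] There is $c\in H_{k_c}$ such that $x_1$ is feasible and, for
$f\sim GP(0,k_f)$, $\Pb\{\inf_tr_t>0\}\ge\frac12$.
\end{enumerate}
\end{proposition}

Part~(a) refutes \citep[Theorem~3.7]{wang} for both kernel families. Part~(b)
refutes \citep[Theorem~3.11]{wang} for $\delta<\frac12$ whenever the prior meets
the Lipschitz condition imposed there, as the SE prior does.

The feasible points in Proposition~\ref{prop:any} are isolated, but excluding
such points does not rescue CEI. Write $x=(u,v)\in C=[0,3]\times[0,1]$, put
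$b(u)=(e^u-1)(e^u-4)^2$, and let
\begin{equation}\label{eq:trap}
\begin{aligned}
 f(u,v)&=-3\,e^{-((u-2)^2+v^2)/2}\,(1+v-v^2),\\
 c(u,v)&=e^{-(u^2+v^2)/2}\,\big[b(u)+10^5(e-1)\,v(2v-1)\big].
\end{aligned}
\end{equation}

\begin{proposition}\label{prop:trap}
The functions \eqref{eq:trap} lie in the RKHS of the SE kernel. The minimizer of
$f$ over $C$ is unique, interior and strictly feasible, and $\nabla c\ne0$
wherever $c=0$. Run CEI with the SE kernel from the design
$(0,0),(1,0),(2,0),(3,0),(0,1)$, whose first point is feasible. Then every later
sample is infeasible, however ties are broken, and $r_t>2$ for all $t$.
\end{proposition}

The construction keeps both posterior means fixed throughout the run, a device
also used for the cumulative regret of EI in \citep{ego}. \citet{yarotsky} gave
examples in which unconstrained EI is inconsistent, with objectives outside the
RKHS.

\section{Conclusions}\label{se:conclusion}

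CEI need not converge under the RKHS assumptions alone. It does satisfy rates
faster than \eqref{eq:claimed} when time is counted in regular steps. A small
gap between the threshold for the incumbent and the threshold in the probability
of feasibility gives these rates in terms of all evaluations. We leave open
which natural conditions on an active constraint make unmodified CEI take enough
regular steps.

\appendix

\section{Preliminary results}

\subsection{Posterior standard deviation}

Let $k$ be either kernel and $\nu$ its smoothness. For a multi-index $\gamma$,
we write $y^\gamma$ for the corresponding monomial.

\begin{lemma}\label{lem:taylor}
Fix $0<s<\nu$ and let $D=\lfloor2s\rfloor$. For finitely many points $y_j$ in a
cube of side $h$, and real weights $w_j$,
\[
 \Big\lVert\sum_jw_jk(\cdot,y_j)\Big\rVert_{H_k}\ \lesssim\
 h^s\sum_j|w_j|+\max_{|\gamma|\le D}\Big|\sum_jw_jy_j^\gamma\Big| .
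\]
\end{lemma}

\begin{proof}
On the whole real line, $\cos u$ differs from its Taylor polynomial of degree
$D$ by $\bigO(|u|^{2s})$. By \eqref{eq:spectral},
$k(x,y)=\pi(x-y)+\bigO(\norm{x-y}^{2s})$ for a polynomial $\pi$ of degree at
most $D$. Insert this in the squared norm $\sum_{i,j}w_iw_jk(y_i,y_j)$. The
remainder contributes $\bigO(h^{2s}(\sum_j|w_j|)^2)$. The polynomial contributes
a fixed linear combination of products of two moments $\sum_jw_jy_j^\gamma$ with
$|\gamma|\le D$.
\end{proof}

The next proof uses the pigeonhole principle twice. The first use is as in
\citep[Lemma~7]{bull}. The second is the classical counting argument behind
Siegel's lemma.

\begin{lemma}\label{lem:variance}
Fix $0<\alpha<\nu/d$. There is a constant $K$ such that, for any sequence in
$C$, every set of $n\ge1$ indices contains an $i$ with
$\sigma_i(x_{i+1})\le Kn^{-\alpha}$.
\end{lemma}

\begin{proof}
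Since $\sigma_i\le1$, we may assume that $n$ is large. Fix $s\in(\alpha d,\nu)$
and put $m=\lceil\log^2n\rceil$. Cover $C$ by at most $n/m$ cubes of side
$h\asymp(m/n)^{1/d}$. One cube contains $m$ of the $n$ points $x_{i+1}$. Call
them $y_1,\dots,y_m$, in order of evaluation.

To each subset $S\subset\{1,\dots,m\}$ attach the vector
$(\sum_{j\in S}y_j^\gamma)_{|\gamma|\le D}$, with entries rounded down to
multiples of $h^s$. There is a fixed number of entries, each of size $\bigO(m)$,
so the vector takes at most $n^{\bigO(1)}<2^m$ values. Two subsets therefore
share a vector. The difference of their indicators is a nonzero
$w\in\{-1,0,1\}^m$ with $|\sum_jw_jy_j^\gamma|\le h^s$ for $|\gamma|\le D$. By
Lemma~\ref{lem:taylor},
\[
 \Big\lVert\sum_jw_jk(\cdot,y_j)\Big\rVert_{H_k}\lesssim mh^s\lesssim n^{-\alpha}.
\]
Let $j$ be the last index with $w_j\ne0$. As $w_j=\pm1$, the left side bounds
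the distance from $k(\cdot,y_j)$ to the span of the earlier sections. Now apply
\eqref{eq:rkhs}.
\end{proof}

\subsection{Acquisition function}

The next two lemmas hold under either assumption.

\begin{lemma}\label{lem:lower}
For every step $i$, every feasible $x$ and every $R\ge0$,
\[
 a_i\ \ge\ \Phi(-B_c)\,\Phi(-R)\,\big(f_i^+-\mu_i^f(x)+R\sigma_i^f(x)\big).
\]
\end{lemma}

\begin{proof}
We have $a_i\ge P_i(x)EI_i(x)$. By \eqref{eq:rkhs},
$\mu_i^c(x)\le B_c\sigma_i^c(x)$, so $P_i(x)\ge\Phi(-B_c)$. In the expectation
defining $EI_i(x)$, keep only the event $Z\le-R$.
\end{proof}

\begin{lemma}\label{lem:tolerance}
Fix $0<\beta<\nu_c/d$ and $\kappa>0$. If $t$ exceeds a constant and
$\lambda\ge t^{-\beta}$, then at least $t/3$ steps $i<t$ are accepted, or some
step $i<t$ has $P_i(x_{i+1})\le t^{-\kappa}$.
\end{lemma}

\begin{proof}
Let $t\ge3T_0$. If the first alternative fails, at least $t/3$ steps have
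$c(x_{i+1})>\lambda$. Fix $\beta'\in(\beta,\nu_c/d)$. By
Lemma~\ref{lem:variance}, one of them has
$\sigma_i^c(x_{i+1})\le K't^{-\beta'}$, with $K'$ constant. At that point
$\mu_i^c>\lambda-B_c\sigma_i^c$, so
$P_i(x_{i+1})\le\Phi(B_c-t^{\beta'-\beta}/K')$. This is at most $t^{-\kappa}$
for large $t$.
\end{proof}

\section{Proof of the regret bound under frequentist assumptions}

\begin{proof}[Proof of Theorem~\ref{thm:freq}]
Put $p=\Phi(-B_c)\Phi(-B_f)$. Apply Lemma~\ref{lem:lower} with $x=x^*$ and
$R=B_f$, and use \eqref{eq:rkhs} at $x^*$ and at $x_{i+1}$. Since $\E|Z|\le1$,
\begin{equation}\label{eq:key}
 p\,r_i\ \le\ a_i\ \le\ P_i(x_{i+1})
 \Big[\big(f_i^+-f(x_{i+1})\big)_++(B_f+1)\,\sigma_i^f(x_{i+1})\Big].
\end{equation}

(a) At a regular step, $(f_i^+-f(x_{i+1}))_+\le r_i-r_{i+1}$, so \eqref{eq:key}
gives
\[
 r_{i+1}\le(1-p)\,r_i+(B_f+1)\,\sigma_i^f(x_{i+1}).
\]
Let $n=\lceil N_t/2\rceil$. By Lemma~\ref{lem:variance}, fewer than $n$ steps
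have $\sigma_i^f(x_{i+1})>Kn^{-\alpha}$. Hence at least $n$ regular steps $i<t$
have $\sigma_i^f(x_{i+1})\le Kn^{-\alpha}$. Put $\eta=(B_f+1)Kn^{-\alpha}/p$.
The quantity $(r_i-\eta)_+$ never increases, and each of these $n$ steps
multiplies it by at most $1-p$. Since $|f|\le B_f$,
\[
 r_t\le\eta+2B_f(1-p)^n\lesssim N_t^{-\alpha}.
\]

(b) As $r_t\le2B_f$, we may assume that $t$ is large. Apply
Lemma~\ref{lem:tolerance} with $\kappa=\alpha$. In the first case $N_t\ge t/3$,
and (a) applies. In the second, \eqref{eq:key} gives
$p\,r_t\le p\,r_i\le(3B_f+1)\,t^{-\alpha}$.
\end{proof}

\section{Proof of the regret bound under Bayesian objective assumption}

We regard $f$ as a GP on $\R^d$, and let $\F_i$ be generated by the first $i$
observations. By \eqref{eq:spectral}, the variance of $f(x)-f(y)$ is bounded by
a constant times a positive power of $\norm{x-y}$. Kolmogorov's continuity
theorem then provides $\theta>0$ and a random variable $L$ with $\E L<\infty$
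such that
\[
 |f(x)|\le L,\qquad|f(x)-f(y)|\le L\norm{x-y}^\theta\qquad(x,y\in C).
\]

\begin{lemma}\label{lem:certificate}
Let $\alpha$ and $\delta$ be as in Theorem~\ref{thm:bayes}. With probability at
least $1-\delta/2$, we have $r_i\lesssim a_i^\alpha$ at all steps $i$.
\end{lemma}

\begin{proof}
Choose $s<\nu_f$ with $\rho:=s/(s+d)>\alpha$. For small $\varepsilon>0$, let
$\tau$ be the first step with $a_\tau\le\varepsilon$. Define $h$ and $R$ by
\[
 h=\varepsilon^{1/(s+d)},\qquad\Phi(-R)=\varepsilon^{1-\alpha},
\]
so that $1\le R\lesssim\log^{1/2}(1/\varepsilon)$. We work conditionally on
$\F_i$, on the event $\{\tau=i\}\in\F_i$. Then $g=\mu_i^f-f$ is a centered GP
with standard deviation $\sigma_i^f$. Conditioning reduces variance, so
$\sum_jw_jg(y_j)$ has standard deviation at most
$\norm{\sum_jw_jk_f(\cdot,y_j)}_{H_{k_f}}$.

Cover $C$ by $\bigO(h^{-d})$ cubes of side $h$. In each cube $Q$ place a scaled
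copy $\{y_j\}$ of a fixed tensor grid with $q=(D+1)^d$ nodes, where
$D=\lfloor2s\rfloor$. For $x\in Q$, Lagrange interpolation gives uniformly
bounded weights $\ell_j$ with $x^\gamma=\sum_j\ell_jy_j^\gamma$ for all
$|\gamma|\le D$. By Lemma~\ref{lem:taylor}, $g(x)$ is within $\bigO(h^s)$ in
$L^2$ of the span of the variables $g(y_j)$. An orthonormal basis of this span
is a standard normal vector $\xi_Q$ of dimension at most $q$. Orthogonal
projection onto the span gives
\[
 g(x)=v(x)\cdot\xi_Q+\tilde g(x),\qquad\norm{v(x)}\le\sigma_i^f(x),
\]
where $\tilde g(x)$ is centered Gaussian with standard deviation
$\bigO(h^s)=\bigO(\varepsilon^\rho)$.

Let $X$ be a deterministic $\varepsilon^{1/\theta}$-net of the feasible set,
consisting of $\bigO(\varepsilon^{-d/\theta})$ feasible points. Integration in
polar coordinates gives
$\Pb\{\norm{\xi_Q}>R\}\lesssim R^{q-2}e^{-R^2/2}\lesssim R^q\Phi(-R)$. Hence,
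for a constant $K'$,
\begin{align*}
 \Pb\Big\{\max_Q\norm{\xi_Q}>R\Big\}
 &\lesssim h^{-d}R^q\varepsilon^{1-\alpha}=R^q\varepsilon^{\rho-\alpha},\\
 \Pb\Big\{\max_{x\in X}\tilde g(x)>\varepsilon^\alpha\Big\}
 &\lesssim\varepsilon^{-d/\theta}
 \exp\big(-\varepsilon^{-2(\rho-\alpha)}/K'\big).
\end{align*}
Outside these two events, a point $x\in X$ nearest to $x^*$ satisfies
\[
 \mu_i^f(x)-R\sigma_i^f(x)\le f(x)+\varepsilon^\alpha
 \le f(x^*)+L\varepsilon+\varepsilon^\alpha .
\]
Apply Lemma~\ref{lem:lower} at $x$, use $a_i\le\varepsilon$, and average over
the disjoint events $\{\tau=i\}$. Except with probability
$\bigO(\varepsilon^{(\rho-\alpha)/2})$,
\begin{equation}\label{eq:stopped}
 \tau=\infty\qquad\text{or}\qquad
 r_\tau\le\big(L+1+1/\Phi(-B_c)\big)\,\varepsilon^\alpha .
\end{equation}

The failure probabilities are summable over $\varepsilon=2^{-j}$. So there is a
constant $j_0$ such that, with probability at least $1-\delta/2$,
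\eqref{eq:stopped} holds for all $j\ge j_0$ and $L\le4\E L/\delta$. On this
event consider any step $i$. If $a_i>2^{-j_0}$, then
$r_i\le2L\lesssim a_i^\alpha$. Otherwise
$r_i\le r_\tau\lesssim\varepsilon^\alpha$ for every $\varepsilon=2^{-j}$ in
$[a_i,2^{-j_0}]$, and the infimum of these $\varepsilon$ is at most $2a_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bayes}]
Let $I_i=(f_i^+-f(x_{i+1}))_+\le2L$, so that $EI_i(x_{i+1})=\E[I_i\mid\F_i]$.
Put $\chi_i=1$ if step $i$ is accepted or all earlier steps are regular, and
$\chi_i=0$ otherwise. Since $c$ is deterministic, $\chi_i$ is $\F_i$-measurable.
At most one step with $\chi_i=1$ is irregular, and $I_i\le f_i^+-f_{i+1}^+$ at
regular steps. Thus $\sum_i\chi_iI_i\le4L$, and
\[
 S=\sum_{i\ge T_0}(\chi_i+i^{-2})\,EI_i(x_{i+1})
 \qquad\text{satisfies}\qquad\E S\le8\,\E L .
\]
With probability at least $1-\delta$, we have both $S\le16\,\E L/\delta$ and the
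conclusion of Lemma~\ref{lem:certificate}. On this event
$r_t\le r_i\lesssim a_i^\alpha$ for every step $i<t$, so it remains to find a
small $a_i$.

(a) At least $M_t$ steps $i<t$ have $\chi_i=1$. One of them has $a_i\le S/M_t$.

(b) As $r_t\le2L$, and $L\le4\E L/\delta$ on the event constructed in
Lemma~\ref{lem:certificate}, we may assume that $t$ is large. Apply
Lemma~\ref{lem:tolerance} with $\kappa=3$. Either $M_t\ge t/3$ and (a) applies,
or some step $i<t$ has $a_i\le t^{-3}EI_i(x_{i+1})\le S/t$.
\end{proof}

\section{Proofs for the counterexamples}

\begin{proof}[Proof of Proposition~\ref{prop:any}]
Let $\xi_0,\xi_1,\dots$ be independent standard normal variables, and set
\[
 G(x)=\sum_{j\ge0}\xi_j\frac{x^j}{j!},\qquad c(x)=x\,G(x)^2e^{-x^2/2}.
\]
The SE kernel equals $e^{-x^2/2}e^{-y^2/2}\sum_j(xy)^j/j!$. Its RKHS therefore
consists of the functions $e^{-x^2/2}\sum_jb_jx^j$ with
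$\sum_jj!\,b_j^2<\infty$. This space lies in every Mat\'ern RKHS, because the
Gaussian spectral density is bounded by a multiple of the Mat\'ern one. Almost
surely $\xi_j=\bigO(2^j)$, so the $j$th Taylor coefficient of $G^2$ is
$\bigO(4^j/j!)$. Hence $c\in H_{k_c}$ almost surely. The feasible set consists
of $0$ and the zeros of $G$.

For (a) take $f(x)=-xe^{-x^2/2}\in H_{k_f}$. For (b) draw $f$ independently of
$G$. The values of $G$ at distinct points have a nonsingular covariance matrix,
by the Vandermonde determinant. Given $f$ and $G(x_1),\dots,G(x_t)$, the point
$x_{t+1}$ is determined. If it is new, $G(x_{t+1})$ is conditionally Gaussian
with positive variance, and so is almost surely nonzero. Thus, almost surely,
$0$ is the only feasible point ever evaluated.

On the other hand, $G(0)G(1)<0$ with positive probability. By Fubini's theorem
we can fix a realization of $G$ with $c\in H_{k_c}$ and a zero $z\in(0,1)$, such
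that $f_t^+=f(0)$ for all $t$, almost surely in $f$. Then $r_t\ge f(0)-f(z)$ for
all $t$. This difference is positive in case (a), and is a nondegenerate
centered Gaussian variable in case (b).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:trap}]
\emph{The problem.} Both functions are finite sums of polynomials times
translates of the SE kernel. They are therefore linear combinations of
derivatives of kernel sections, and lie in the RKHS. The function
$e^{-v^2/2}(1+v-v^2)$ is strictly log-concave on $[0,1]$, increasing at
$\frac14$ and decreasing at $\frac13$. So $f$ has the unique minimizer
$x^*=(2,v^*)$, with $\frac14<v^*<\frac13$ and $f(x^*)<-3$. Since
$0\le b\le e^9<10^4$, we have $c<0$ whenever $\frac14\le v\le\frac13$. In
particular $c(x^*)<0$. At a zero of $c$, the derivative $\partial_vc$ is a
positive multiple of $4v-1$, which is nonzero there. The origin is the only
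feasible initial point, and $f(0,0)-f(x^*)>3-3e^{-2}>2$.

It remains to show by induction that every new sample is infeasible and lies on
the line $v=0$. Suppose this holds up to time $t$.

\emph{The posterior means.} Define
\[
 \bar f=-3\,e^{-((u-2)^2+v^2)/2},\qquad
 \bar c=e^{-(u^2+v^2)/2}\big[b(u)+10^5(e^v-1)\big]\ge0 .
\]
The section $k(x,x')$ is a multiple of $e^{-\norm{x}^2/2}e^{x\cdot x'}$, so
$\bar f$ and $\bar c$ lie in the span of the five initial sections. They agree
with $f$ and $c$ on the lines $v=0$ and $v=1$, which contain all the samples.
Hence $\mu_t^f=\bar f$, $\mu_t^c=\bar c$ and $f_t^+=-3e^{-2}$.

The common standard deviation $\sigma\le1$ is positive and smooth away from the
samples. It is $1$-Lipschitz, by \eqref{eq:rkhs} and
$\norm{k(\cdot,x)-k(\cdot,x')}_{H_k}\le\norm{x-x'}$. With $z=\bar c/\sigma\ge0$
and $\zeta=(f_t^+-\bar f)/\sigma$,
\begin{equation}\label{eq:gradient}
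 P_t=\Phi(-z),\qquad EI_t\le4,\qquad
 \nabla EI_t=-\Phi(\zeta)\nabla\bar f+\phi(\zeta)\nabla\sigma .
\end{equation}

\emph{The next sample lies on the line.} The point $y=(\log4,0)$ is feasible and
is not the origin, so it has not been sampled. There $P_t(y)=\frac12$ and
$EI_t(y)\ge f_t^+-\bar f(y)>2$. Thus $a_t>1$. At the maximizer $x_{t+1}$, which
is unsampled, it follows that $EI_t>1$ and $P_t>\frac14$. So $0\le z\le1$ and
$\bar c=z\sigma\le1$ there, and
\[
 \sigma\,\partial_vz
 =10^5e^ve^{-(u^2+v^2)/2}-v\bar c-z\,\partial_v\sigma
 \ge10^5e^{-5}-2>600 .
\]
Also $\phi(z)/\Phi(-z)\ge\phi(1)>0.2$, and $|\partial_vEI_t|\le4$ by
\eqref{eq:gradient}. Therefore, at $x_{t+1}$,
\[
 \partial_v\log(P_tEI_t)
 =-\frac{\phi(z)}{\Phi(-z)}\,\partial_vz+\frac{\partial_vEI_t}{EI_t}
 <-120+4<0 .
\]
At a maximizer this is possible only if $v=0$.

\emph{The next sample is infeasible.} The only unsampled feasible point on the
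line is $y$. Since $b$ has a double zero at $\log4$, we have
$\partial_uP_t(y)=0$. At $y$ we also have $\zeta>0$ and
\[
 -\partial_u\bar f=3(2-\log4)\,e^{-(2-\log4)^2/2}>1 .
\]
By \eqref{eq:gradient}, $\partial_uEI_t(y)>\frac12-\phi(0)>0$. So $y$ does not
maximize $P_tEI_t$, and $x_{t+1}$ is infeasible.
\end{proof}

\end{document}
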